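# An Elementary Proof of the Exact Risk of the Data Averaging Estimator for Large Scale Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This note studies the data averaging estimator of Wang, Ouyang, Xu and Yu, which fits a linear model with $N$ observations and $p$ covariates to only $2p$ group means. Their main theorem states that, for standard normal covariates, the conditional mean squared error is $(1+o_P(1))\,p^2\sigma_\varepsilon^2/\{2N\log(2p)\}$ when $p\to\infty$ and $p^3(\log p)^4\log(N)/N\to0$. We give a short, self-contained proof. The lower bound is a union bound over partitions and does not involve the algorithm. The upper bound rests on two second moment computations and needs no estimate of the selection thresholds. The same argument weakens the growth condition to $p^3/N\to0$. It also shows that no partition into $2p$ groups of equal size has an asymptotically smaller risk.

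## 1 Introduction

Linear regression on a very large sample is often carried out on a compressed version of the data. Consider independent and identically distributed (i.i.d.) observations $\{Z_i,y_i\}_{i=1}^N$ with $Z_i\in\mathbb R^p$ and

$$y_i=\beta_0+Z_i^\top\boldsymbol\beta_1+\varepsilon_i,\qquad i=1,\dots,N. \tag{1}$$

Computing the least square estimator of $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^\top)^\top$ directly takes $O(Np^2)$ operations. A cheaper option is to split the sample into groups and regress on the group means. The accuracy then depends on how the groups are formed.

Several authors have studied such estimators. For $p=1$, Barton and Casley [1958] estimated the slope from the means of the observations with small and with large covariate values. Li and Yang [2018] analyzed regression on block means and showed that it approaches full efficiency as the block diameters shrink. Agarwal et al. [2024] bounded the error for a given partition through the condition number of the Gram matrix of the group means.

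The closest work is Wang et al. [2023]. They form $2p$ groups by the extreme value rule of the information-based optimal subdata selection (IBOSS) algorithm of Wang et al. [2019], and obtain an estimator $\hat{\boldsymbol\beta}_{\mathrm A}$ computable in $O(Np+p^3)$ time. Their main result (their Theorem 3) concerns standard normal covariates and assumes that $N/(2p)$ is an integer, $N>2p^2$, $p\to\infty$ and $p^3(\log p)^4\log(N)/N\to0$. It states that

$$\mathrm E\{\|\hat{\boldsymbol\beta}_{\mathrm A}-\boldsymbol\beta\|^2\mid\mathbf Z\}=(1+o_P(1))\frac{p^2\sigma_\varepsilon^2}{2N\log(2p)}, \tag{2}$$

where $\mathbf Z=(Z_1,\dots,Z_N)^\top$. The factor $\log(2p)$ is the gain over sampling methods of comparable cost. The only earlier proof of (2) that we know of is in the supplement to that paper. We did not have access to the supplement, so we make no step-by-step comparison with it.

The apparent difficulty in (2) is that the groups are cut out by $2p$ successive random thresholds. The entries being averaged are therefore truncated and dependent. Our proof never locates a threshold, computes a truncated moment, or uses a concentration inequality for order statistics or random matrices. Three observations make this possible.

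1. There are at most $(2p)^N$ partitions. This count already gives the lower bound with the exact constant.
2. The $r$ largest entries of a list have a sum at least that of the maxima of any $r$ disjoint blocks. This replaces order statistics by i.i.d. variables.
3. Two observations removed at the same step can exchange any coordinate not used at that step without changing the partition. This cancels the cross terms that dependence could create.

The underlying devices are classical. The first is the usual maximal inequality for a finite family [Boucheron et al., 2013, Chapter 2], with a count like the one behind the Gaussian rate distortion bound [Cover and Thomas, 2006, Chapter 10]. The second is a folklore comparison. The third is symmetrization by swapping, as in Vapnik and Chervonenkis [1971]. Our contribution is their use to prove (2). No result of Wang et al. [2023] is assumed.

Section 2 states a lower bound for all partitions into groups of equal size. Section 3 recalls the estimator and states the main theorem. Section 4 concludes, and Section 5 contains all proofs.

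We end the introduction with notation and the standing assumption. The entries of $\mathbf Z$ are $z_{i,j}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\varphi$ for the standard normal density. Symmetric matrices are compared in the Loewner order. In asymptotic statements $N\to\infty$ and $p$ depends on $N$.

**Assumption 1.** *The observations are i.i.d. and follow (1), with $Z_1\sim\mathcal N(\mathbf 0_p,\mathbf I_p)$. The error $\varepsilon_1$ is independent of $Z_1$ and has mean $0$ and variance $\sigma_\varepsilon^2$. The number $r=N/(2p)$ is a positive integer.*

## 2 Risk bounds for averaged least square estimators

Call an ordered partition $\mathscr J=(\mathscr J_1,\dots,\mathscr J_{2p})$ of $\{1,\dots,N\}$ *balanced* if every group has $r$ elements. Put

$$\bar Z_\ell=\frac1r\sum_{i\in\mathscr J_\ell}Z_i,\qquad \bar Z=\frac1N\sum_{i=1}^NZ_i,\qquad \mathbf H=\sum_{\ell=1}^{2p}(\bar Z_\ell-\bar Z)(\bar Z_\ell-\bar Z)^\top .$$

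For a fixed partition, the $2p\ge p+1$ group means are independent nondegenerate normal vectors, so they affinely span $\mathbb R^p$ almost surely. There are finitely many partitions, so almost surely $\mathbf H$ is invertible for all of them.

Let $\mathscr J$ be chosen as a function of $\mathbf Z$. Given $\mathbf Z$, the group means follow (1) with independent centered errors of variance $\sigma_\varepsilon^2/r$. Their Gram matrix and its inverse are

$$\begin{pmatrix}2p&2p\bar Z^\top\\ 2p\bar Z&\mathbf H+2p\bar Z\bar Z^\top\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\frac1{2p}+\bar Z^\top\mathbf H^{-1}\bar Z&-\bar Z^\top\mathbf H^{-1}\\ -\mathbf H^{-1}\bar Z&\mathbf H^{-1}\end{pmatrix}.$$

Hence, as in Wang et al. [2023, Section 3.1], the least square estimator based on the group means has conditional mean squared error

$$R(\mathscr J)=\frac{\sigma_\varepsilon^2}{r}\Big\{\operatorname{tr}(\mathbf H^{-1})+\bar Z^\top\mathbf H^{-1}\bar Z+\frac1{2p}\Big\}. \tag{3}$$

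Our first result bounds (3) from below for all partitions at once.

**Theorem 1.** *Let Assumption 1 hold, let $N>2p^2$ and let $0<\delta<1$. With probability at least $1-\delta^{N/2}$, every balanced partition $\mathscr J$ satisfies*

$$R(\mathscr J)\ge\frac{(1-\delta)\,p^2\sigma_\varepsilon^2}{2N\log(2p/\delta)}.$$

Since the bound is simultaneous, it covers any rule that selects a balanced partition from the covariates, whatever its computational cost.

## 3 The data averaging estimator

### 3.1 Methodology

Algorithm 1 of Wang et al. [2023] starts with all $N$ indices available and performs the following step for $j=1,\dots,p$.

> **Step $j$.** Among the available indices $i$, let $\mathscr L_j$ consist of the $r$ with the smallest values of $z_{i,j}$, and let $\mathscr R_j$ consist of the $r$ with the largest values. Remove both sets.

Ties have probability zero and are ignored. The result is a balanced partition $\mathscr J_{\mathrm A}=(\mathscr L_1,\mathscr R_1,\dots,\mathscr L_p,\mathscr R_p)$. The estimator $\hat{\boldsymbol\beta}_{\mathrm A}$ is the least square estimator based on its $2p$ group means, so the left side of (2) equals $R(\mathscr J_{\mathrm A})$. Note that the selection reads column $j$ of $\mathbf Z$ only at step $j$.

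### 3.2 Asymptotic results

**Theorem 2.** *Let Assumption 1 hold, and let $p\to\infty$ and $p^3/N\to0$. Then*

$$\mathrm E\{\|\hat{\boldsymbol\beta}_{\mathrm A}-\boldsymbol\beta\|^2\mid\mathbf Z\}=(1+o_P(1))\frac{p^2\sigma_\varepsilon^2}{2N\log(2p)}.$$

**Remark 1.** When $p\to\infty$, the condition $p^3(\log p)^4\log(N)/N\to0$ implies $p^3/N\to0$. Thus Theorem 2 contains Theorem 3 of Wang et al. [2023], including its constant.

**Remark 2.** Under the conditions of Theorem 2, the two theorems give $R(\mathscr J_{\mathrm A})=(1+o_P(1))\min_{\mathscr J}R(\mathscr J)$, where the minimum is over all balanced partitions. To first order, an exhaustive search would do no better than the algorithm.

## 4 Conclusion

The exact asymptotic risk of the data averaging estimator follows from one union bound, two second moment bounds and the growth of the range of a normal sample. The proof needs no logarithmic factors in the growth condition, and it shows that the estimator is asymptotically optimal among balanced partitions into $2p$ groups. The argument uses the independence of the coordinates of $Z_1$, and we do not treat correlated covariates.

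## 5 Supplementary Material: proofs

### 5.1 Proof of Theorem 1

For a fixed balanced partition, $S(\mathscr J)=r\sum_{\ell=1}^{2p}\|\bar Z_\ell\|^2$ is chi-squared with $2p^2$ degrees of freedom. Hence

$$\mathrm E\,e^{(1-\delta)S(\mathscr J)/2}=\delta^{-p^2}\le\delta^{-N/2}.$$

Let $x=2N\log(2p/\delta)/(1-\delta)$. There are at most $(2p)^N$ balanced partitions, so Markov's inequality gives

$$\mathrm P\Big\{\max_{\mathscr J}S(\mathscr J)>x\Big\}\le(2p)^N\delta^{-N/2}e^{-(1-\delta)x/2}=\delta^{N/2}.$$

Centering reduces a sum of squares, so $r\operatorname{tr}(\mathbf H)\le S(\mathscr J)$. The Cauchy–Schwarz inequality for the eigenvalues gives $\operatorname{tr}(\mathbf H)\operatorname{tr}(\mathbf H^{-1})\ge p^2$. Outside the event above, (3) therefore yields

$$R(\mathscr J)\ge\frac{p^2\sigma_\varepsilon^2}{r\operatorname{tr}(\mathbf H)}\ge\frac{p^2\sigma_\varepsilon^2}{x}$$

for every balanced partition $\mathscr J$. ∎

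### 5.2 Two lemmas

Let $w_q$ be the expected range (maximum minus minimum) of $2q$ independent standard normal variables. The sequence $w_q$ is nondecreasing, and $w_1=2/\sqrt\pi>1$. The first lemma is a consequence of the textbook estimate for normal extremes, which we prove for completeness.

**Lemma 1.** *As $p\to\infty$, $\ \sum_{q=1}^pw_q^{-2}\le(1+o(1))\,p/\{8\log(2p)\}$.*

*Proof.* Fix $0<c<1$, put $t=\{2c\log(2q)\}^{1/2}$ and let $q\to\infty$. A standard normal variable exceeds $t$ with probability at least $\varphi(t+1)=(2q)^{-c+o(1)}$. The maximum of $2q$ of them is thus at most $t$ with probability at most $e^{-2q\varphi(t+1)}\to0$. By symmetry, the range exceeds $2t$ with probability tending to one. Since the range is nonnegative and $c$ is arbitrary, $w_q^2\ge(8-o(1))\log(2q)$.

Now take $m=\lceil p/\log^2(2p)\rceil$, so that $\log(2m)/\log(2p)\to1$. Then

$$\sum_{q=1}^pw_q^{-2}\le m+p\,w_m^{-2}\le(1+o(1))\frac{p}{8\log(2p)}.\qquad∎$$

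Let $\bar Z_\ell^L$ and $\bar Z_\ell^R$ be the means of the $Z_i$ over $\mathscr L_\ell$ and $\mathscr R_\ell$. Let $\mathbf D=(D_{j,\ell})$ be the $p\times p$ matrix whose $\ell$th column is $\bar Z_\ell^R-\bar Z_\ell^L$. The second lemma is the only place where the selection rule is analyzed.

**Lemma 2.** *Under Assumption 1, there is a random matrix $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ such that $\lambda_j\ge w_{p-j+1}$ for all $j$ and*

$$\mathrm E\|\mathbf D-\mathbf\Lambda\|_F^2\le16p^3/N.$$

*Proof.* **Diagonal entries.** Fix $j$ and put $q=p-j+1$. The $2qr$ indices available at step $j$ are determined by the first $j-1$ columns of $\mathbf Z$, which are independent of column $j$. So the available values $z_{i,j}$, listed in increasing order of $i$, are i.i.d. standard normal. Cut this list into $r$ consecutive blocks of length $2q$, and let $T_j$ be the average of the $r$ block ranges.

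The sum of the block maxima is at most the sum of the $r$ largest values in the list. Likewise, the sum of the block minima is at least the sum of the $r$ smallest values. Hence $D_{j,j}\ge T_j$, and we define

$$\lambda_j=D_{j,j}-T_j+w_q\ \ge\ w_q .$$

The block ranges are i.i.d. with mean $w_q$. The squared range of a block is at most twice its sum of squares, so it has mean at most $4q$. Therefore $\mathrm E(D_{j,j}-\lambda_j)^2=\operatorname{Var}(T_j)\le4p/r$, and

$$\sum_{j=1}^p\mathrm E(D_{j,j}-\lambda_j)^2\le\frac{4p^2}{r}=\frac{8p^3}{N}. \tag{4}$$

**Off-diagonal entries.** Fix $j\ne\ell$ and condition on the event $\{\mathscr J_{\mathrm A}=\mathscr J\}$, where $\mathscr J$ is a fixed balanced partition. Then $\mathscr L_\ell=\{a_1<\dots<a_r\}$ and $\mathscr R_\ell=\{b_1<\dots<b_r\}$ are fixed sets, and

$$D_{j,\ell}=\frac1r\sum_{s=1}^r\xi_s,\qquad \xi_s=z_{b_s,j}-z_{a_s,j}.$$

For a given $s$, exchange the two entries $z_{a_s,j}$ and $z_{b_s,j}$ of $\mathbf Z$. This involution preserves the law of $\mathbf Z$. It also preserves the event $\{\mathscr J_{\mathrm A}=\mathscr J\}$. Indeed, only step $j$ reads column $j$, and the outcome of that step does not change:

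- If $j>\ell$, both rows were removed before step $j$.
- If $j<\ell$, both rows survive step $j$. Neither value is among the $r$ smallest or the $r$ largest available values, and this remains true after the exchange.

So the exchange preserves the conditional law of $\mathbf Z$. It reverses the sign of $\xi_s$ and fixes $\xi_t$ for $t\ne s$. Hence $\mathrm E(\xi_s\xi_t\mid\mathscr J_{\mathrm A})=0$ for $s\ne t$. Averaging over the partition gives

$$\mathrm ED_{j,\ell}^2=\frac1{r^2}\,\mathrm E\sum_{s=1}^r\xi_s^2\le\frac2{r^2}\,\mathrm E\sum_{i\in\mathscr L_\ell\cup\mathscr R_\ell}z_{i,j}^2 .$$

When this is summed over all pairs $j\ne\ell$, each entry of $\mathbf Z$ appears at most once. Thus

$$\sum_{j\ne\ell}\mathrm ED_{j,\ell}^2\le\frac{2}{r^2}\,\mathrm E\|\mathbf Z\|_F^2=\frac{2Np}{r^2}=\frac{8p^3}{N}. \tag{5}$$

Adding (4) and (5) proves the lemma. ∎

### 5.3 Proof of Theorem 2

For large $N$ we have $N>2p^2$ and $p\ge2$. Theorem 1 with $\delta=1/\log(2p)$ then shows that, with probability tending to one,

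$$R(\mathscr J_{\mathrm A})\ge(1-o(1))\frac{p^2\sigma_\varepsilon^2}{2N\log(2p)}.$$

For the upper bound, let $\mathbf H$ be the matrix associated with $\mathscr J_{\mathrm A}$. For any vectors $u$ and $v$,

$$uu^\top+vv^\top-\tfrac12(u-v)(u-v)^\top=\tfrac12(u+v)(u+v)^\top\ge\mathbf 0 .$$

Taking $u=\bar Z_\ell^R-\bar Z$ and $v=\bar Z_\ell^L-\bar Z$ and summing over $\ell$ gives $\mathbf H\ge\frac12\mathbf D\mathbf D^\top$.

Let $\eta=\|\mathbf D-\mathbf\Lambda\|_F$. By Lemma 2 and $p^3/N\to0$, we have $\eta=o_P(1)$. Since every $\lambda_j$ exceeds $1$,

$$\|\mathbf D^\top v\|\ge\|\mathbf\Lambda v\|-\eta\|v\|\ge(1-\eta)\|\mathbf\Lambda v\|\qquad\text{for all }v\in\mathbb R^p .$$

On the event $\{\eta<1\}$, whose probability tends to one, it follows that $\mathbf H\ge\frac12(1-\eta)^2\mathbf\Lambda^2$. By Lemma 1,

$$\operatorname{tr}(\mathbf H^{-1})\le\frac2{(1-\eta)^2}\sum_{q=1}^pw_q^{-2}\le(1+o_P(1))\frac{p}{4\log(2p)}.$$

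The other two terms in (3) are negligible. We have $\bar Z^\top\mathbf H^{-1}\bar Z\le\|\bar Z\|^2\operatorname{tr}(\mathbf H^{-1})$ with $\mathrm E\|\bar Z\|^2=p/N\to0$, and $1/(2p)=o(p/\log(2p))$. Since $1/r=2p/N$, we obtain

$$R(\mathscr J_{\mathrm A})\le(1+o_P(1))\frac{2p\,\sigma_\varepsilon^2}{N}\cdot\frac{p}{4\log(2p)}=(1+o_P(1))\frac{p^2\sigma_\varepsilon^2}{2N\log(2p)},$$

which matches the lower bound. ∎
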